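# Learning Fair Similarity Functions: The Sample Complexity of ROC-based Fairness at Low False Acceptance Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biometric verification systems operate at very small false acceptance rates (FAR), and should treat demographic groups alike at every threshold that may be deployed. Known generalization bounds for ROC-based fairness have an additive error of order $n^{-1/2}$ and are uninformative in this regime. We determine, up to logarithmic factors, how many identities are needed to learn a similarity function that is fair to relative precision $\epsilon$ at all FAR levels above a small $\alpha_0$, and nearly as accurate as the best member of a class of dimension $V$. If the group is known at decision time, the answer is $\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2+1/\epsilon^3$. If it is not, the answer is $V/(\alpha_0\epsilon^2)$, the square of the first term. A group-blind learner recovers the square-root rate if it only has to cap each group's FAR, or if it competes with fair scores whose errors are not concentrated on a few individuals. No method that only selects scores and thresholds attains this rate.

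## 1 INTRODUCTION

A scoring function is usually learned before its decision threshold is chosen. Vogel, Bellet and Clémençon (2021) therefore proposed to impose fairness on ROC curves, so that error rates agree across groups over a range of thresholds. They proved generalization bounds for this problem, named biometric verification as an application, and suggested an extension to *similarity ranking*, where the objects to be scored are pairs.

In that application, the rates to be equalized are tiny, and they can differ across groups by orders of magnitude (Grother et al., 2019). Only guarantees on *relative* errors are then meaningful. The data also have a special structure: $n$ identities provide about $n^2$ impostor pairs, but these are dependent. A few *wolves*, people who match many others (Doddington et al., 1998), may cause most false acceptances and yet be absent from the sample.

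**Example 1 (Border control).** An operator will run a face matcher at some FAR between $\alpha_0=10^{-6}$ and $10^{-3}$, and wants the FARs of two groups to agree within ten percent throughout. In terms of $\alpha_0$, additive bounds call for about $\alpha_0^{-2}=10^{12}$ identities. Relative bounds applied to disjoint pairs call for $\alpha_0^{-1}=10^6$. If all pairs could be treated as independent, the order would be $\alpha_0^{-1/2}=10^3$.

**Contributions.** We show that the correct order depends on whether the sensitive attribute may be used at decision time. The table gives the minimax number of identities per group in the low-FAR regime, up to logarithmic factors. We prove matching upper and lower bounds for each line.

| Requirement at all levels $\alpha\ge\alpha_0$ | Group used at decision time | Identities |
|---|---|---|
| Parity of both error rates | yes | $\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2+1/\epsilon^3$ |
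| Parity of both error rates | no | $V/(\alpha_0\epsilon^2)$ |
| A common ceiling on the FARs | no | $\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2$ |

The upper bounds hold for every distribution. We also show that selecting scores and thresholds, as empirical risk minimization does, needs order $V/(\alpha_0\epsilon^2)$ identities. Our learners do better by screening out a small fraction of images. Finally, we show that the price of blindness disappears when the competing fair scores spread their false acceptances evenly over individuals.

**Outline.** Section 2 presents the framework and earlier work. Section 3 defines relative fairness constraints and shows the limits of thresholding. Section 4 states the main results and describes the learners, and Section 5 concludes. All proofs are in the supplementary material.

## 2 BACKGROUND & RELATED WORK

We write $\mathbb I\{\cdot\}$ for an indicator and $P(f)$ for $\int f\,dP$. The letters $c,C$ denote positive universal constants that may change from line to line. Suprema and selections over function classes are assumed measurable.

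### 2.1 Probabilistic Framework

Let $\mathcal X$ be a standard Borel space of images. In group $z\in\{0,1\}$, a *genuine pair* consists of two images of a random identity. Its law $G^z$ is a symmetric distribution on $\mathcal X^2$ with marginal $\mu^z$. An *impostor pair* has law $H^z=\mu^z\otimes\mu^z$. The pooled population is described by $\mu^*=(\mu^0+\mu^1)/2$ and $H^*=\mu^*\otimes\mu^*$. The learner receives $n$ independent genuine pairs from each group.

A *kernel* is a symmetric measurable map $f:\mathcal X^2\to[0,1]$, read as an acceptance probability. In group $z$, its FAR is $H^z(f)$ and its true acceptance rate (TAR) is $G^z(f)$. The *degree*
$$d^z_f(x)=\int f(x,x')\,\mu^z(dx')$$
is the FAR of the single image $x$. We drop $z$ when only one population is involved. For $a:\mathcal X\to[0,1]$, we set $f^a(x,x')=a(x)a(x')f(x,x')$.

### 2.2 Similarity Ranking

Let $\mathcal S$ be a class of symmetric scores $s:\mathcal X^2\to\mathbb R$ that contains a constant. We assume that it is VC-major of dimension at most $V\ge1$: the sets $\{s>t\}$, for $s\in\mathcal S$ and $t\in[-\infty,\infty]$, have VC dimension at most $V$. The worst-group ROC curve of $s$ is
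$$R_s(\alpha)=\min_{z\in\{0,1\}}\ \max\{G^z(s>t):H^z(s>t)\le\alpha\}.$$
We call $s$ *fair* if it has the same law under $H^0$ and $H^1$, and the same law under $G^0$ and $G^1$. This is the ideal fairness goal of Vogel et al. (2021).

Performance is measured by a *criterion* $\Phi$. This is any functional of curves $[\alpha_0,1]\to[0,1]$ that is nondecreasing and 1-Lipschitz in sup norm. Examples are the value at one level, a partial AUC, and the normalized area on a logarithmic FAR axis.

A learner outputs a *randomized similarity* for each group: a family of kernels $(F^z_\alpha)_{\alpha\in[\alpha_0,1]}$ that is nondecreasing in $\alpha$. Each pair receives one uniform variable $\omega$ and is accepted at nominal level $\alpha$ if $\omega\le F^z_\alpha(x,x')$. Decisions are thus nested, as when a score is thresholded. The learner is *blind* if $F^0=F^1$. An *aware* learner has no such restriction, and can reject pairs from different groups outright.

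### 2.3 Fairness and Error Control in Verification

**Learning guarantees.** Vogel et al. (2018) study pointwise ROC optimization for similarities, with finitely many classes. Their FAR constraint holds up to an additive $O(\sqrt{V/n})$. The bounds of Vogel et al. (2021) for fair bipartite ranking have the same order.

**Evaluating and calibrating a given score.** Conti and Clémençon (2024) quantify the uncertainty of ROC curves and fairness metrics in face recognition. Dai et al. (2026) discuss how the effective number of independent comparisons ranges between the orders $n$ and $n^2$. Distribution-free risk control for pairs appears in Bates et al. (2021) and Angelopoulos et al. (2024). Closest to our work, Khazem (2026) obtains distribution-free marginal FAR control with rank resolution of order $n^{-2}$, for a score that is given or learned on independent data. The scale $n^{-2}$ is therefore not new for one-sided calibration. Our subject is learning over a class, with near-optimal accuracy and parity between groups at all thresholds.

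**Bias mitigation.** Terhörst et al. (2020) and Salvador et al. (2022) reduce disparities by normalizing scores. Bultygov et al. (2026) observe that removing images from dense regions of an embedding lowers the FAR of some groups.

## 3 FROM ADDITIVE TO RELATIVE FAIRNESS CONSTRAINTS

### 3.1 Ceilings and Parity

Fix $\alpha_0,\epsilon,\delta\in(0,1/2]$ and let $L=\log(n/(\alpha_0\epsilon\delta))$.

**Definition 1.** The output satisfies the *ceiling* if, for all $\alpha\in[\alpha_0,1]$ and $z\in\{0,1\}$,
$$H^z(F^z_\alpha)\le(1+\epsilon)\alpha. \tag{1}$$
It satisfies *parity* if, in addition, for all $\alpha\in[\alpha_0,1]$,
$$|H^0(F^0_\alpha)-H^1(F^1_\alpha)|\le\epsilon\alpha,\qquad |G^0(F^0_\alpha)-G^1(F^1_\alpha)|\le\epsilon. \tag{2}$$
It *competes with* a set of curves $\mathcal R$ if
$$\Phi\Big(\alpha\mapsto\min_z G^z(F^z_\alpha)\Big)\ge\sup_{R\in\mathcal R}\Phi(R)-\epsilon. \tag{3}$$

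Condition (2) imposes both ROC-based constraints of Vogel et al. (2021) on the whole range, with a FAR tolerance proportional to the level.

A learner *achieves* a set of requirements if, under every $(G^0,G^1)$, they hold together with probability at least $1-\delta$. A task *needs* $N$ identities if, for some $\mathcal X$, some $\Phi$ and some class of dimension at most $V$, every learner that achieves it has $n\ge N$. Lower bounds are stated in the *low-FAR regime*
$$V\ge2,\qquad \epsilon,\delta\le c,\qquad \alpha_0\le c\min(\epsilon^2,1/V). \tag{4}$$

### 3.2 Limitations of Threshold Rules

A *threshold learner* outputs kernels that are convex combinations of the indicators $\mathbb I\{s>t\}$, $s\in\mathcal S$. This covers any selection of a score in $\mathcal S$ followed by group-specific, possibly random, thresholds.

**Proposition 1.** *Under (4), threshold learners need $cV/(\alpha_0\epsilon^2)$ identities to satisfy the ceiling and compete with $\{R_s:s\in\mathcal S\}$, even when the two groups are identical.*

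In the worst case, such learners gain nothing from having $n^2$ impostor pairs instead of $n$.

## 4 LEARNING UNDER RELATIVE FAIRNESS CONSTRAINTS

### 4.1 Learning with the Sensitive Attribute

**Theorem 1.** *An aware learner achieves parity and competes with $\{R_s:s\in\mathcal S\}$ whenever*
$$n\ge CL^9\Big(\frac1\epsilon\sqrt{\frac V{\alpha_0}}+\frac V{\epsilon^2}+\frac1{\epsilon^3}\Big).$$
*Its output also satisfies $|H^z(F^z_\alpha)-\alpha|\le\epsilon\alpha$ for all $\alpha\ge\alpha_0$ and both groups. Under (4), this task needs $c(\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2+1/\epsilon^3)$ identities.*

The first term says that $n^2$ must exceed $V/(\alpha_0\epsilon^2)$, as if all impostor pairs were independent. The second is the usual cost of learning from $n$ genuine pairs. The third is specific to parity: it arises because the FAR must be controlled from below as well as from above. The class $\mathcal S$ need not contain any informative fair score.

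### 4.2 Learning without the Sensitive Attribute

Without the attribute, parity may rule out any useful accuracy. We therefore ask a blind learner to compete only with the fair members of $\mathcal S$.

**Theorem 2.** *A blind learner achieves parity and competes with $\{R_s:s\in\mathcal S\text{ fair}\}$ whenever $n\ge CLV/(\alpha_0\epsilon^2)$. Under (4), blind learners need $cV/(\alpha_0\epsilon^2)$ identities for this task.*

The lower bound applies to all blind learners, including those that leave $\mathcal S$. In the hard instances, $\mathcal S$ contains an exactly fair blind score with TAR close to one. The quadratic gap with Theorem 1 is thus purely statistical.

Two relaxations remove the gap. For the first, let $t_\alpha$ be the least $t$ such that $H^z(s>t)\le\alpha$ for all $z\in\{0,1,*\}$. Define the common-threshold curve
$$R^\circ_s(\alpha)=\min_{z\in\{0,1\}}G^z(s>t_\alpha).$$
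For the second, let $s$ be fair, and let $W_\alpha=\mathbb I\{s>t\}+q\,\mathbb I\{s=t\}$ be its threshold rule with FAR exactly $\alpha$ in both groups. Given $\kappa\ge1$, call $s$ *$\kappa$-regular* if
$$H^*(W_\alpha)\le\alpha\quad\text{and}\quad\mu^*\big((d^*_{W_\alpha})^2\big)\le\kappa\alpha^2\qquad\text{for all }\alpha\ge\alpha_0.$$

**Theorem 3.**

*(a) A blind learner achieves the ceiling, also for $H^*$, and competes with $\{R^\circ_s:s\in\mathcal S\}$ whenever $n\ge CL^9(\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2)$.*

*(b) A blind learner achieves parity and competes with $\{R_s:s\in\mathcal S\text{ fair and }\kappa\text{-regular}\}$ whenever $n\ge CL^9(\sqrt{V/\alpha_0}/\epsilon+\kappa V/\epsilon^2)$.*

*Under (4), task (a), and task (b) for $\kappa\ge3$, need $c(\sqrt{V/\alpha_0}/\epsilon+V/\epsilon^2)$ identities.*

In (b), regularity restricts only the competitors, and parity holds under every distribution. The hardness in Theorem 2 comes from scores that owe their fairness to rare wolves.

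### 4.3 Algorithmic Details

**Selection.** Given images $X_1,\dots,X_n$ of distinct identities, a kernel $W$ and $\lambda\ge0$, we replace the empirical FAR by
$$Q_\lambda(W)=\max_f\ \frac1n\sum_{i=1}^n(d_i-\lambda d_i^2),\qquad d_i=\frac1{n-1}\sum_{j\ne i}f_{ij}.$$
The maximum is over symmetric arrays with $0\le f_{ij}\le W(X_i,X_j)$. This is a concave quadratic program, and $Q_0$ is the usual $U$-statistic. The penalty discounts images with many matches. Related devices are the deletion method of Janson and Ruciński (2004) and the degree-bounded counts of Kasiviswanathan et al. (2013).

**Proposition 2.** *Let the $X_i$ be i.i.d. with law $\mu$, let $n\ge2$, and let $\lambda>0$. Let $\mathcal W$ be a class of kernels with at most $\Pi$ restrictions to the pairs formed by any $2n$ points. Put $e_n=32\log(4\Pi/\delta)/(\lambda n)$. With probability at least $1-\delta$, for all $W\in\mathcal W$, all kernels $f\le W$ and all $a:\mathcal X\to[0,1]$,*
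$$\Big(1-\frac{2\lambda}{n-1}\Big)H(f)-2\lambda\mu(d_f^2)-e_n\ \le\ Q_\lambda(W)\ \le\ H(W^a)+\frac2\lambda\mu\big((1-a)^2\big)+e_n.$$

Since $\lambda$ may be of order $\epsilon n$, the remainder can be of order $n^{-2}$. We select the score and its thresholds using $Q_\lambda$.

**Screening.** The selected kernel may still have a large FAR, owing to wolves that were not sampled. A wolf can nevertheless be recognized when it appears, by comparing it with a stored independent cohort. This yields a *gate* $a$, which admits image $x$ with probability $a(x)$ at all thresholds. The cohort may itself contain wolves, so we remove images in rounds of decreasing degree, as in the vertex cover algorithm of Parnas and Ron (2007).

**Equalization.** The aware learner finally adds random acceptances until each FAR reaches its nominal level. It then lowers both ROC curves to a common one, following the principle of Hardt et al. (2016).

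## 5 DISCUSSION

Fairness over a range of thresholds can be learned down to false acceptance rates of order $V/(n\epsilon)^2$, up to logarithmic factors. In the worst case this requires going beyond thresholding, and parity also requires the sensitive attribute at decision time. For a blind system, demanding equal FARs can require quadratically more identities than demanding a common ceiling.

Our results are statistical. We have not optimized logarithmic factors, and the search over $\mathcal S$ may be computationally hard. The equalization step is randomized and can lower the accuracy of the better-served group. Two natural questions remain: the exact dependence on $\kappa$ in Theorem 3(b), and the extension to many overlapping groups.

## References

A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. *ICLR*, 2024.

S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

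S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

M. Bultygov, V. Seliutin, D. Nekhaev and I. Laptev. DenseFace: bias mitigation in face recognition via density-aware probabilistic matching. arXiv:2609.16149, 2026.

J.-R. Conti and S. Clémençon. Assessing uncertainty in similarity scoring: performance & fairness in face recognition. *ICLR*, 2024.

F. Dai, K. Taha, N. Werghi and M. Assefa. Contamination at the operating point: train-test identity overlap inflates low-FMR face recognition accuracy by an order of magnitude. arXiv:2611.29629, 2026.

G. Doddington, W. Liggett, A. Martin, M. Przybocki and D. Reynolds. Sheep, goats, lambs and wolves. *ICSLP*, 1998.

P. Grother, M. Ngan and K. Hanaoka. Face recognition vendor test, part 3: demographic effects. NISTIR 8280, 2019.

M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

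S. Janson and A. Ruciński. The deletion method for upper tail estimates. *Combinatorica*, 2004.

S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

S. Khazem. Identities, not pairs: distribution-free false-accept control for embedding-based verification. arXiv:2610.35277, 2026.

A. Kleiner, B. Moldovanu and P. Strack. Extreme points and majorization: economic applications. *Econometrica*, 2021.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.

T. Salvador, S. Cairns, V. Voleti, N. Marshall and A. Oberman. FairCal: fairness calibration for face verification. *ICLR*, 2022.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

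P. Terhörst, J. N. Kolf, N. Damer, F. Kirchbuchner and A. Kuijper. Post-comparison mitigation of demographic bias in face recognition using fair score normalization. *Pattern Recognit. Lett.*, 2020.

R. Vogel, A. Bellet and S. Clémençon. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. *ICML*, 2018.

R. Vogel, A. Bellet and S. Clémençon. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. *AISTATS*, 2021. arXiv:2002.08159.

# SUPPLEMENTARY MATERIAL

## A Properties of the Penalized Count and of the Gate

### A.1 Proof of Proposition 2

We use Talagrand's convex distance inequality (Talagrand, 1995, Theorem 4.1.1). Let
$$d_T(x,A)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{y\in A}\ \sum_iw_i\mathbb I\{x_i\ne y_i\}.$$
If $X$ has independent coordinates, then $\mathbb P(X\in A)\,\mathbb E\,e^{d_T(X,A)^2/4}\le1$.

**Lemma 1.** *Fix $W$, and let $X_1,\dots,X_n$ be independent. For $\lambda\ge0$, $\nu>0$ and $\theta=\nu n/8$,*
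$$\mathbb E\,e^{\theta Q_{\lambda+\nu}}\cdot\mathbb E\,e^{-\theta Q_\lambda}\le2.$$

*Proof.* Let $A=\{Q_\lambda\le u\}$ be nonempty. Let $f$ attain $Q_{\lambda+\nu}$ at $x$, with degree vector $d$. Some $y\in A$ differs from $x$ on a set $J$ with $\sum_{i\in J}d_i\le d_T(x,A)\|d\|_2$.

Set the rows and columns of $f$ indexed by $J$ to zero. The resulting array is feasible at $y$. No degree has increased, and the sum of the degrees has fallen by at most $2\sum_{i\in J}d_i$. Hence
$$u\ge\frac1n\Big(\sum_id_i-\lambda\|d\|_2^2-2d_T\|d\|_2\Big)\ge Q_{\lambda+\nu}(x)-\frac{d_T^2}{\nu n}.$$
Define $m$ by $e^{2\theta m}=\mathbb E\,e^{2\theta Q_{\lambda+\nu}}$. Talagrand's inequality gives $\mathbb P(Q_\lambda\le u)\le e^{2\theta(u-m)}$ for all $u$. Integrating this tail yields $\mathbb E\,e^{\theta(m-Q_\lambda)}\le2$. Jensen's inequality yields $\mathbb E\,e^{\theta Q_{\lambda+\nu}}\le e^{\theta m}$. ∎

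Now let $X'$ be an independent copy of the sample, and let $\theta=\lambda n/8$. By Jensen's inequality,
$$\mathbb E\sup_We^{\frac\theta2[\mathbb EQ_{2\lambda}(W)-Q_\lambda(W;X)]}\le\mathbb E\sup_We^{\frac\theta2[Q_{2\lambda}(W;X')-Q_\lambda(W;X)]}.$$
Swap each $X_i$ with $X_i'$ by a fair coin, and condition on the $2n$ points. At most $\Pi$ kernels remain distinct, and the two swapped samples have the same product law. By Cauchy–Schwarz and Lemma 1, the right side is at most $\sqrt2\,\Pi$.

The same argument applies to $Q_\lambda(W;X)-\mathbb EQ_{\lambda/2}(W)$ with $\theta=\lambda n/16$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb EQ_{2\lambda}(W)-e_n\le Q_\lambda(W)\le\mathbb EQ_{\lambda/2}(W)+e_n\qquad\text{for all }W\in\mathcal W.$$

For the lower bound in the proposition, use the array $f(X_i,X_j)$. It satisfies $\mathbb Ed_i=H(f)$ and $\mathbb Ed_i^2\le\mu(d_f^2)+H(f)/(n-1)$.

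For the upper bound, put $a_i=a(X_i)$. Since $1-a_ia_j\le(1-a_i)+(1-a_j)$, every feasible array satisfies
$$\frac1n\sum_i\Big(d_i-\frac\lambda2d_i^2\Big)\le Q_0(W^a)+\frac1n\sum_i\Big(2(1-a_i)d_i-\frac\lambda2d_i^2\Big)\le Q_0(W^a)+\frac2{\lambda n}\sum_i(1-a_i)^2.$$
Taking expectations concludes the proof. ∎

### A.2 The Gate

For $\epsilon\le1/4$, define
$$\Psi_\lambda(W)=\sup_{f\le W}\big\{(1-\epsilon)H(f)-2\lambda\mu(d_f^2)\big\},$$
where $f$ ranges over kernels. We write $\Psi^z_\lambda$ for the same quantity under $\mu^z$.

Fix $\lambda,\beta>0$, a degree cap $0<D\le1/(8\lambda)$, and $0<\zeta\le\epsilon\min(1,\beta)\min(1,D)/8$. Put
$$k=\max(1,\lceil\log_2(1/D)\rceil),\quad D_r=2^{k-r}D,\quad\tau=\frac{\min(D,\epsilon/\lambda)}8,\quad m=\Big\lceil\frac1\tau\log\frac{2(k+1)}{\delta\zeta}\Big\rceil.$$
Start from $U_0=\mathcal X$. In round $r=1,\dots,k+1$, use $m$ fresh draws from $\mu$ to form the empirical version $\hat d_r$ of
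$$d_r(x)=\int_{U_{r-1}}W(x,x')\,\mu(dx').$$
For $r\le k$, let $U_r=\{x\in U_{r-1}:\hat d_r(x)\le D_r/4\}$. The gate is
$$a=\mathbb I_{U_k}\cdot(1-8\lambda\hat d_{k+1})_+.$$

**Lemma 2.** *Suppose $\Psi_\lambda(W)\le\beta$. With probability at least $1-\delta$:*

1. *$\mu(1-a)\le2\epsilon+134k\beta/D$;*
2. *$\mu(d_g^2)\le4D\beta$ for every kernel $g\le W^a$;*
3. *$H^z(\widetilde W^a)\le\Psi^z_\lambda(\widetilde W)+20\epsilon\beta$ for every kernel $\widetilde W\le W$ and every law $\mu^z\le2\mu$.*

*Proof.* Let $\mathcal B$ be the set of $x$ for which
$$d_r(x)/2-\tau\le\hat d_r(x)\le2d_r(x)+\tau$$
fails in some round. For fixed $x$, Chernoff's bound shows that each inequality fails with probability at most $e^{-m\tau}$, given the earlier rounds. Thus $\mathbb E\mu(\mathcal B)\le\delta\zeta$. We work on the event $\mu(\mathcal B)\le\zeta$.

Let $f_r$ be $W$ restricted to $(U_r\setminus\mathcal B)^2$. For $1\le r\le k$ and $x\in U_r\setminus\mathcal B$,
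$$d_{r+1}(x)\le d_r(x)\le2(D_r/4+\tau)\le D_r.$$
Since also $D_0\ge1$, every $f_r$ has degrees at most $D_r$. Use $(D/D_r)f_r$ in the definition of $\Psi_\lambda$. As $1-\epsilon-2\lambda D\ge1/2$, we obtain
$$H(f_r)\le2\beta D_r/D. \tag{5}$$
A point $x\notin\mathcal B$ removed in round $r$ has $d_r(x)\ge D_r/16$, and therefore
$$d_{f_{r-1}}(x)\ge D_r/16-\zeta\ge D_r/32. \tag{6}$$
By (5) and (6), such points have mass at most $128\beta/D$ in each round.

On $U_k\setminus\mathcal B$ we have $1-a\le16\lambda d_{k+1}+\epsilon$. The integral of $d_{k+1}$ over this set is at most $H(f_k)+\zeta\le3\beta$. Hence $\mu(1-a)\le\zeta+128k\beta/D+48\lambda\beta+\epsilon$, which proves 1. Also $\mu(d_g^2)\le3\beta D+\zeta$, which proves 2.

For 3, let $f$ be $\widetilde W$ restricted to $(U_k\setminus\mathcal B)^2$. On $U_k\setminus\mathcal B$ we have $d^z_f\le2d_{k+1}\le2D$. It follows that $8\lambda\hat d_{k+1}\ge2\lambda d^z_f-\epsilon$ and $a\le1+\epsilon-2\lambda d^z_f$ there. Hence
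$$H^z(\widetilde W^a)\le\mu^z(a\,d^z_f)+4\zeta\le\Psi^z_\lambda(\widetilde W)+2\epsilon H^z(f)+4\zeta.$$
Finally, $H^z(f)\le4H(f_k)\le8\beta$. ∎

## B Proofs of the Upper Bounds

### B.1 Conventions

For Theorems 1 and 3, we assume $\epsilon\le1/4$ and the sample size condition with $L^3$ in place of $L^9$. We prove the conclusions with $O(L^2\epsilon)$ in place of $\epsilon$. Replacing $\epsilon$ by $\epsilon/(CL^2)$ then gives the theorems.

We split the data into a fixed number of batches, so we may assume that each step has $n$ fresh identities per group. A draw from $\mu^*$ is obtained by choosing the group with a fair coin. We use $O(L/\epsilon)$ probabilistic statements, each with failure probability $c\delta\epsilon/L$, and work on the event that all of them hold.

Let
$$M=\Big\lceil\frac{\log(1/\alpha_0)}{\log(1+\epsilon)}\Big\rceil,\qquad\rho=\alpha_0^{-1/M}\in(1,1+\epsilon],\qquad\alpha_l=\rho^l\alpha_0\quad(0\le l\le M).$$
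Let $l(\alpha)$ be the least $l$ with $\alpha_l\ge\alpha$, and let $\beta_l$ be the least power of two with $\beta_l\ge\alpha_l$. Indices sharing the same $\beta_l$ form a *block*, and there are $O(L)$ blocks. Set
$$K=CL,\qquad\lambda_l=\frac{KV}{n\epsilon\beta_l},\qquad\zeta=(\epsilon\alpha_0/n)^2.$$
The constant in $K$ is fixed before the one in the sample size condition.

Let $\mathcal W$ consist of the kernels $\mathbb I\{s>t\}+q\,\mathbb I\{s=t\}$, with $q\in[0,1]$ a multiple of $1/\lceil1/(\epsilon\alpha_0)\rceil$. By Sauer's lemma, $\log\Pi=O(VL)$. At $\lambda=\lambda_l$ we therefore have $e_n\le\epsilon\alpha_l$ and $2\lambda_l/(n-1)\le\epsilon$. Proposition 2 and the usual VC bound give, for all $W\in\mathcal W$, all $l$ and each population,
$$\Psi^z_{\lambda_l}(W)-\epsilon\alpha_l\le Q^z_{\lambda_l}(W)\le H^z(W)+\epsilon\alpha_l,\qquad|\widehat G^z(W)-G^z(W)|\le\epsilon. \tag{7}$$
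Here $\widehat G^z$ is the empirical law of the genuine pairs of group $z\in\{0,1\}$.

Every gate below has $1/n\le D\le n$ and $1/\tau=O(L^2V/(n\epsilon^2\alpha_0))$. Together the gates use $O(L^3+L^5V/(n\epsilon^2\alpha_0))$ images, which is at most $n$.

### B.2 Selection, Screening and Theorem 3(a)

We treat two cases together:

- In the blind case, $\mathcal Z=\{0,1,*\}$ and the gates use $\mu=\mu^*$.
- In the aware case, thresholds and gates are built separately for each group $z$, with $\mathcal Z=\{z\}$ and $\mu=\mu^z$. We suppress their dependence on $z$.

*Selection.* For $s\in\mathcal S$, let $t_{s,l}\ge-\infty$ be the least $t$ such that
$$Q^z_{\lambda_j}(\mathbb I\{s>t\})\le(1+\epsilon)\alpha_j\qquad\text{for all }j\ge l,\ z\in\mathcal Z.$$
The kernels $W_{s,l}=\mathbb I\{s>t_{s,l}\}$ increase with $l$. Choose $\hat s$ to maximize $\Phi(\alpha\mapsto\min_z\widehat G^z(W_{s,l(\alpha)}))$ within $\epsilon$, and write $W_l=W_{\hat s,l}$.

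By (7), any $t$ with $\max_{z\in\mathcal Z}H^z(s>t)\le\alpha_l$ satisfies $t\ge t_{s,l}$. So the empirical curve of each $s$ is at least its benchmark curve ($R^\circ_s$ or $R_s$) minus $\epsilon$. Consequently, the family $(W_{l(\alpha)})$ satisfies (3) with $3\epsilon$. Again by (7),
$$\Psi^z_{\lambda_l}(W_l)\le(1+2\epsilon)\alpha_l\le2\beta_l\qquad(z\in\mathcal Z).$$

*Screening.* In each block, apply Lemma 2 to the largest $W_l$, with $\lambda=\lambda_l$, $\beta=2\beta_l$, and
$$D=\frac1{8\lambda_l}\ \ \text{(blind)},\qquad D=\min\Big(\frac1{8\lambda_l},\frac{n\epsilon^2\beta_l}K\Big)\ \ \text{(aware)}.$$
The sample size condition gives $\beta_l/D\le\epsilon$. In the aware case, this is where the term $\epsilon^{-3}$ is used.

Let $a$ be the minimum of the gates over all blocks, and put $A_l=W_l^a$. These kernels increase with $l$, and $\mu(1-a)=O(L^2\epsilon)$. Both marginals of $G^z$ equal $\mu^z\le2\mu$, so Lemma 2 gives
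$$H^z(A_l)\le(1+82\epsilon)\alpha_l,\qquad G^z(A_l)\ge G^z(W_l)-O(L^2\epsilon). \tag{8}$$
In the blind case, the output $F_\alpha=A_{l(\alpha)}$ proves Theorem 3(a). ∎

### B.3 Equalization and Theorem 1

*Estimating the FAR.* Fix a group. By Lemma 2, $\mu(d_{A_l}^2)=O(n\epsilon^2\alpha_l^2/L)$. Split a fresh sample into $\Theta(L)$ parts of size $n'=\Theta(n/L)$. On each part, the $U$-statistic of $A_l$ has variance at most
$$\frac{4\mu(d_{A_l}^2)}{n'}+\frac{2H(A_l)}{n'(n'-1)}=O(\epsilon^2\alpha_l^2).$$
By Chebyshev's and Hoeffding's inequalities, the median $\hat h_l$ of these statistics satisfies $|\hat h_l-H(A_l)|\le C\epsilon\alpha_l$. By (8), a bound of this form persists when $\hat h_l$ is replaced by $\min(\hat h_l,\alpha_l)$. We make this replacement.

*Equalizing the FAR.* Let $P_M=1$, and define backwards
$$P_l=(1-\theta_l)A_l+\theta_lP_{l+1},\qquad\theta_l=\frac{\alpha_l-\hat h_l}{\alpha_{l+1}-\hat h_l}\in[0,1/\rho].$$
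By induction, $A_l\le P_l\le P_{l+1}$. Put $\gamma_l=|H(P_l)-\alpha_l|/\alpha_l$, so that $\gamma_M=0$. Since $\alpha_l=(1-\theta_l)\hat h_l+\theta_l\alpha_{l+1}$,
$$\gamma_l\le(1-\theta_l)C\epsilon+\theta_l\rho\gamma_{l+1}\le\max\{C\epsilon,\ \gamma_{l+1}+C\epsilon(1-1/\rho)\}.$$
The second inequality holds because the middle expression is affine in $\theta_l$. As $M(1-1/\rho)\le\log(1/\alpha_0)$, we get $\gamma_l=O(L\epsilon)$.

Let $\Gamma=\{0,\alpha_0,\dots,\alpha_M\}$. Set $P^z(0)=0$ and $P^z(\alpha_l)=P_l$, and interpolate linearly. This nondecreasing family of kernels satisfies
$$|H^z(P^z(\alpha))-\alpha|\le CL\epsilon\alpha\qquad\text{for all }\alpha\in[0,1]. \tag{9}$$

*Equalizing the TAR.* Let $\widehat T^z(\alpha)$ be the empirical TAR of $P^z(\alpha)$ on fresh genuine pairs. By Hoeffding's inequality, it is within $\epsilon$ of the true TAR on $\Gamma$, hence everywhere.

For $\{0,1\}\subset J\subset\Gamma$, let $I_J$ denote linear interpolation in $\alpha$ between the points of $J$. Applied to a family of kernels, $I_J$ preserves monotonicity, inequality (9), and the bound on the difference between empirical and true TAR. Compositions and convex combinations of such operators preserve them too.

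Let $\overline T^z$ be the least concave majorant of $\widehat T^z$. It equals $I_{J_z}\widehat T^z$ for some $J_z$. Let $\widehat R$ be the least concave majorant of the values $\min_z\widehat T^z$ on $\Gamma$. We claim that
$$\widehat R=\sum_Jw^z_J\,I_J\overline T^z$$
for some probability weights $w^z_J$. This is a finite version of a description of extreme points due to Kleiner et al. (2021), and we include the argument.

The curve $\widehat R$ belongs to the polytope of concave functions on $\Gamma$ that lie below $\overline T^z$ and take the values $0$ and $1$ at the endpoints. Let $R$ be a vertex, and let $J$ consist of its kinks and the endpoints. Suppose that $R<\overline T^z$ at some kink. Moving that value slightly in either direction and interpolating on $J$ preserves concavity. It also preserves the upper bound, because $\overline T^z$ is concave. This contradicts extremality, so $R=I_J\overline T^z$, and the claim follows.

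The learner outputs
$$F^z=\sum_Jw^z_J\,I_JI_{J_z}P^z.$$
This family satisfies (9), and its TAR is within $\epsilon$ of $\widehat R$ in both groups. This gives parity. Finally, for $l=l(\alpha)$, concavity gives
$$\widehat R(\alpha)\ge\widehat R(\alpha_l)/\rho\ge\min_zG^z(A_l)-2\epsilon.$$
Together with (8), this proves (3). ∎

### B.4 Upper Bound in Theorem 2

Form $\lfloor n/2\rfloor$ disjoint impostor pairs per group, with empirical law $\widehat H^z$. For $n\ge CLV/(\alpha_0\epsilon^2)$, the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-\delta$,
$$|\widehat H^z(f)-H^z(f)|\le\epsilon(H^z(f)+\alpha_0),\qquad|\widehat G^z(f)-G^z(f)|\le\epsilon$$
for all $f=\mathbb I\{s>t\}$. These inequalities extend to randomized threshold rules by taking limits and averages.

Consider the nondecreasing families of such rules that satisfy, for all $\alpha\ge\alpha_0$ and both groups,
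$$|\widehat H^z(F_\alpha)-\alpha|\le2\epsilon\alpha,\qquad|\widehat G^0(F_\alpha)-\widehat G^1(F_\alpha)|\le2\epsilon.$$
They include the family $(W_\alpha)$ of every fair score. Each of them satisfies parity with $O(\epsilon)$. One that maximizes the empirical criterion within $\epsilon$ satisfies (3) with $3\epsilon$. Rescaling $\epsilon$ concludes the proof. ∎

### B.5 Theorem 3(b)

In the block of index $l$, take
$$\lambda=\lambda_l,\qquad D=\frac1{16\lambda\lceil\log_2n\rceil},\qquad\Lambda=\frac{512}D.$$
Proposition 2 also applies at $\Lambda$, with $e_n\le\epsilon\alpha_l$ and $2\Lambda/(n-1)\le\epsilon$.

Call a chain $W_0\le\dots\le W_M$ in $\mathcal W$ *admissible* if, for every $l$:

- $Q^z_\lambda(W_l)-Q^z_\Lambda(W_l)\le5\epsilon\alpha_l$ for $z\in\{0,1,*\}$;
- $|Q^z_\lambda(W_l)-\alpha_l|\le5\epsilon\alpha_l$ for $z\in\{0,1\}$, and $Q^*_\lambda(W_l)\le(1+2\epsilon)\alpha_l$;
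- $|\widehat G^0(W_l)-\widehat G^1(W_l)|\le2\epsilon$.

Take the threshold rules of a $\kappa$-regular fair score at the levels $\alpha_l$, and round $q$ upwards so that they lie in $\mathcal W$. This increases each kernel by at most $\epsilon\alpha_0$. In each population, the degrees have second moment $O(\kappa\alpha_l^2)$. The sample size condition gives $\Lambda\kappa\alpha_l\le c\epsilon$. Proposition 2 with $f=W_l$ then yields
$$H^z(W_l)-4\epsilon\alpha_l\le Q^z_\Lambda(W_l)\le Q^z_\lambda(W_l)\le H^z(W_l)+\epsilon\alpha_l,$$
so this chain is admissible. In particular, the constant score provides an admissible chain.

Select an admissible chain that maximizes the empirical criterion within $\epsilon$. In each block, run the construction of Lemma 2 under $\mu=\mu^*$ on the largest kernel $W$, with $\beta=2\beta_l$. Its hypothesis holds by (7). In the notation of that proof, let
$$p=\mu(U_k^c\setminus\mathcal B),\qquad v=\mu(d_{f_k}^2).$$
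We show that both quantities are small.

Consider the kernel $g=\sum_{r=1}^k(D/D_{r-1})(f_{r-1}-f_r)$. We have $f_k+g\le W$ and $d_g\le kD\le1/(16\lambda)$. By (6), $H(g)\ge Dp/64$. The lower bound of Proposition 2, applied to $f_k+g$, gives
$$Q^*_\lambda(W)\ge H(f_k)-4\lambda v+Dp/128-O(\epsilon\beta).$$
Its upper bound at $\Lambda$, applied to $a=\mathbb I_{U_k\setminus\mathcal B}\,(1-8\lambda d_{f_k})$, gives
$$Q^*_\Lambda(W)\le H(f_k)-8\lambda v+\frac D{256}(p+\zeta+64\lambda^2v)+O(\epsilon\beta).$$
Subtracting and using admissibility, we obtain
$$\lambda v+D\mu(U_k^c)=O(\epsilon\beta). \tag{10}$$

Let $U$ be the intersection of the sets $U_k$ over all blocks, and output $F_\alpha=W_{l(\alpha)}\mathbb I_{U\times U}$. The ratio $\beta/D$ is the same in every block, so
$$\mu(U^c)=O(L\epsilon\beta/D)=O(L^3V/n)=O(\epsilon).$$
Thus every TAR changes by $O(\epsilon)$. This gives (3) and the second part of (2).

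Now let $z\in\{0,1\}$. Use the restriction of $W_l$ to $(U_k\setminus\mathcal B)^2$ in the definition of $\Psi^z_\lambda$. Its degrees under $\mu^z$ have second moment at most $8v$. By (7) and (10),
$$H^z(W_l\mathbb I_{U\times U})\le\frac{\Psi^z_\lambda(W_l)+16\lambda v}{1-\epsilon}+4\zeta\le(1+O(\epsilon))\alpha_l.$$
Proposition 2 at $\Lambda$, with $a=\mathbb I_U$, gives
$$H^z(W_l\mathbb I_{U\times U})\ge Q^z_\Lambda(W_l)-\frac{4\mu(U^c)}\Lambda-\epsilon\alpha_l\ge(1-O(L\epsilon))\alpha_l.$$
These two bounds give (1) and the first part of (2). ∎

## C Proofs of the Lower Bounds

### C.1 Conventions

In all constructions, a genuine pair is $(X,X)$. The criterion is $\Phi(R)=R(\alpha)$ for one level $\alpha\in[\alpha_0,C\alpha_0]$, and $f=F^1_\alpha$ denotes the output at this level. We put $\eta=100\epsilon$.

Besides a constant, the class consists of at most $2^V$ binary scores. It has at most $2^V+2<2^{V+1}$ level sets, so its dimension is at most $V$.

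We use Assouad's argument in the following form. Let $\sigma$ be uniform on $\{\pm1\}^V$. Suppose that, for each $j$, the laws of the data given $\sigma_j=1$ and given $\sigma_j=-1$ are within total variation distance $t$. Then
$$\mathbb E\big|\mathbb E[\sigma_j\mid\text{data}]\big|\le t,\qquad\mathbb E\langle\sigma,v\rangle\le tV\quad\text{for every statistic }v\in[-1,1]^V. \tag{11}$$
We bound $t$ by Pinsker's inequality.

### C.2 The Terms $V/\epsilon^2$ and $\sqrt{V/\alpha_0}/\epsilon$

The two groups share a law $\mu$ on $N$ points, where $N$ is a multiple of $4V$. Divide the points into $2V$ equal regions, arranged in $V$ couples. Divide each region into fixed two-point *cells*. The sign $\sigma_j$ designates one region of couple $j$ as *flat*, and all flat points have mass $m$. We use two models, the second in the spirit of Paninski (2008).

- **Model I.** Here $m=(1-\eta)/N$, and all other points have mass $(1+\eta)/N$.
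- **Model II.** Here $m=1/N$. Independently with probability $\eta$, each non-flat cell puts its mass $2/N$ on one of its points, chosen uniformly. Otherwise both points have mass $1/N$.

Let $s_\sigma(x,x')=\mathbb I\{x=x'\text{ is flat for }\sigma\}$. Its TAR is $T=mN/2\in[1/3,1/2]$, and its FAR is $\alpha=mT$. By (4), we can choose $N\asymp1/\alpha_0$ so that $\alpha\in[\alpha_0,2\alpha_0]$.

This score is fair, and its degrees have second moment $\alpha^2/T\le3\alpha^2$. Its other threshold rules are mixtures of it with $0$ or $1$, so it is 3-regular. It is therefore a competitor in Theorem 1 and in both parts of Theorem 3.

Put
$$\ell(x)=\mu(x)\Big(\frac{\mu(x)}m-1\Big)\ge0,\qquad Y=\sum_xf(x,x)\ell(x).$$
When the learner succeeds, $Y\le H(f)/m-G(f)\le2\epsilon$, and $N^{-1}\sum_xf(x,x)\ge G(f)/2\ge1/8$. In both models $\mathbb E(\sum_x\ell(x))^2\le4\eta^2$, using $\eta N\ge1$. By Cauchy–Schwarz,
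$$\mathbb EY\le2\epsilon+2\eta\sqrt\delta\le0.03\,\eta. \tag{12}$$

Let $\pi_x$ be the posterior probability that $x$ is not flat. In Model I, $\mathbb E[\ell(x)\mid\text{data}]\ge\eta\pi_x/N$ for all $x$. In Model II, the same holds whenever the cell of $x$ is unobserved, since the likelihood does not depend on the state of that cell. This excludes at most $4n$ points. By (11),
$$\mathbb EY\ge\eta\Big(\frac{1-\delta}{16}-\frac t2-\frac{4n}N\Big), \tag{13}$$
where the last term is present only in Model II. Inequality (13) contradicts (12) if $t\le1/50$ and, in Model II, $4n/N\le1/100$.

In Model I, flipping $\sigma_j$ changes the law of the data by a Kullback–Leibler divergence $O(n\eta^2/V)$. Hence $n\ge cV/\epsilon^2$.

In Model II, compare each value of $\sigma_j$ with the law in which both regions of couple $j$ are flat. The sequence of visited cells has the same law in all cases. Given that sequence, a non-flat cell visited $k\ge1$ times has likelihood ratio
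$$1-\eta+\eta2^{k-1}\mathbb I\{\text{all visits fall on one point}\}.$$
Its $\chi^2$ divergence is $\eta^2(2^{k-1}-1)$. The count $k$ is binomial with mean $u=4n/N$. For $u\le1$,
$$\mathbb E(2^{k-1}-1)_+\le\cosh u-1\le u^2.$$
Summing over the $N/(4V)$ cells of a region bounds the Kullback–Leibler divergence by $4\eta^2n^2/(VN)$.

If $\alpha_0\le\epsilon^2/V$ and $n\le c\sqrt{V/\alpha_0}/\epsilon$, both this divergence and $n/N$ are small, which is a contradiction. If $\alpha_0>\epsilon^2/V$, the bound from Model I is already the larger one. This proves the lower bounds of Theorem 3 and the first two terms in Theorem 1. ∎

### C.3 The Term $1/\epsilon^3$

Let $\mu_w$ put mass $w/N$ on each of $1,\dots,N$ and mass $1-w$ on $0$. Let $s=\mathbb I\{x=x'\ne0\}$. Take
$$w_0=4\epsilon,\qquad w_1=(1-10\epsilon)w_0,\qquad\alpha=w_0^2/N\in[\alpha_0,2\alpha_0].$$
Group 0 has law $\mu_{w_0}$, and group 1 has law $\mu_{w_0}$ or $\mu_{w_1}$. The two laws of the data have divergence $O(n\epsilon^3)$.

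If $n\le c/\epsilon^3$, some output succeeds in both instances. Write $H_w=\mu_w\otimes\mu_w$. Parity with group 0 in both instances forces
$$|H_{w_0}(f)-H_{w_1}(f)|\le2\epsilon\alpha.$$

We have $H_w(f)=w^2A+2w(1-w)B+(1-w)^2f(0,0)$, where $A$ is the average of $f$ over $\{1,\dots,N\}^2$ and $B\ge0$. In the first instance, the ceiling gives $f(0,0)\le8\alpha\le\epsilon$, and the TAR of $f$ is at least $w_0-\epsilon$. So $f(x,x)$ averages at least $1/2$ over $x\ne0$, and $A\ge1/(2N)$. Since $w(1-w)$ increases on $[0,1/2]$,
$$H_{w_0}(f)-H_{w_1}(f)\ge\frac{w_0^2-w_1^2}{2N}-16\alpha(w_0-w_1)\ge(5-640\epsilon)\epsilon\alpha>2\epsilon\alpha.$$
This contradiction completes the proof of Theorem 1. ∎

### C.4 Lower Bound in Theorem 2

Let $w=1/100$ and $N=\lfloor w^2/\alpha_0\rfloor$. Let $u\in[\alpha_0,4\alpha_0]$ be the small root of $u(1-2u)=w^2/N$, and put $b=1-w-2u$. The pooled law $\mu^*$ and a function $\xi$ are defined on three disjoint parts.

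| Part | Mass under $\mu^*$ | $\xi$ |
|---|---|---|
| $N$ ordinary points | $w/N$ each | $1$ |
| an interval | $b$, spread uniformly | $-w/b$ |
| wolves $(j,\pm)$, $j\le V$ | $u/V$ each | $\mp\sigma_j$ |

Since $\mu^*(\xi)=0$, we may set $\mu^1=(1+\eta\xi)\mu^*$ and $\mu^0=(1-\eta\xi)\mu^*$. Every kernel $g$ then satisfies
$$H^1(g)-H^0(g)=4\eta\,\mu^*(\xi\,d^*_g). \tag{14}$$

Let $s_\sigma$ equal one on the diagonal outside the wolves, and on the pairs formed by a wolf $(j,\sigma_j)$ and a point of the interval. Let it equal zero elsewhere. Its TAR is $1-2u$ in both groups, and
$$\mu^*(\xi\,d^*_{s_\sigma})=w^2/N-uw-ub=0.$$
Thus $s_\sigma$ is fair. Let $\alpha$ be its FAR in either group, which does not depend on $\sigma$. Since $H^*(s_\sigma)=w^2/N+2ub\in[2u,3u]$, we have $u\le\alpha\le3(1+\eta)^2u$.

Suppose that a blind learner succeeds. The ceiling gives $H^*(f)\le(1-\eta)^{-2}H^0(f)\le4u$. Parity and (14) give $\mu^*(\xi\,d^*_f)\le0.1u$. We bound the three contributions to this integral.

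- The TAR of $f$ is at least $1-2u-\epsilon$ in both groups. So $f(x,x)$ averages at least $1-(2u+\epsilon)/w$ over the ordinary points, which contribute at least $0.9u$.
- The interval contributes at least $-(w/b)H^*(f)\ge-0.1u$.
- The wolves contribute $-u\langle\sigma,v\rangle/V$, where $v_j=d^*_f(j,+)-d^*_f(j,-)\in[-1,1]$.

Success therefore implies $\langle\sigma,v\rangle\ge0.7V$. The vector $v$ is a statistic, because $\mu^*$ does not depend on $\sigma$. By (11), $t\ge0.7(1-\delta)-\delta$. On the other hand, flipping one $\sigma_j$ changes the law of the data by a divergence $O(nu\eta^2/V)$. Hence $n\ge cV/(\alpha_0\epsilon^2)$. ∎

### C.5 Proof of Proposition 1

Let $u=\alpha_0$. Both groups put uniform mass $b=1-2u$ on an interval and mass $(u/V)(1\mp\eta\sigma_j)$ on the wolves $(j,\pm)$. For $\tau\in\{\pm1\}^V$, define $s_\tau$ as in Section C.4, without the ordinary points. Then
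$$G(s_\tau)=1-2u,\qquad H(s_\tau)=2ub\big(1-\eta\langle\sigma,\tau\rangle/V\big).$$
Take $\alpha=2ub(1-\eta)$.

A threshold learner outputs $f=p_1+\sum_\tau p_\tau s_\tau$, with nonnegative weights of total at most one. Put $p=\sum_\tau p_\tau$ and $v=\sum_\tau p_\tau\tau$. On success, $p_1\le2\alpha\le\epsilon$, and accuracy gives $p\ge1-3\epsilon$. The ceiling then gives
$$1-3\epsilon-\eta\langle\sigma,v\rangle/V\le(1+\epsilon)(1-\eta).$$
It follows that $\langle\sigma,v\rangle\ge0.96V$. As in Section C.4, (11) yields $n\ge cV/(\alpha_0\epsilon^2)$. ∎
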